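# Exact Moment Conditions For Trimmed Principal Components At Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimmed Principal Component Analysis (PCA) fits a $d$-dimensional affine subspace of $\mathbb R^p$ to the best proportion $1-\alpha$ of a sample. It is defined without moment assumptions, yet it retains every observation in an unbounded strip, however remote. We ask how many moments it needs in order to be accurate. For positive unimodal elliptical densities with centre $\mu$ and a gap after the $d$th eigenvalue, the answer depends only on the codimension $q=p-d$.

The subspace is root-$n$ consistent, and then asymptotically normal, if and only if $E\|X-\mu\|^{2-q}<\infty$. The same condition is necessary and sufficient for the $d$ leading eigenvalues of the trimmed covariance matrix to have finite limits. These eigenvalues are jointly root-$n$ consistent if and only if $E\|X-\mu\|^{4-q}<\infty$. Thus the subspace needs no moment when $q\ge2$, and the eigenvalues need none when $q\ge4$. For regularly varying densities we also find limit laws below the thresholds: stable laws for the eigenvalues when their limits are finite, and the minimizer of a fractional Brownian field with parabolic drift for hyperplanes.

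*Keywords:* Affine subspaces, Elliptical distributions, Heavy tails, Principal components, Stable laws, Trimming

*MSC:* 62F35, 62H25, 62E20

## 1. Introduction

Classical PCA depends on the tails of the data. The sample eigenvalues need two moments to converge, and four to converge at the rate $\sqrt n$. Robust versions are meant to remove this dependence. Some diagonalize a robust scatter matrix (Croux and Haesbroeck, 2000), and others maximize a robust scale over projections (Li and Chen, 1985).

A third proposal is to fit the subspace directly. Let $D_h(x)$ be the squared distance from $x$ to an affine subspace $h$, and let $k=n-\lfloor n\alpha\rfloor$. The *trimmed principal component subspace* $\hat h$ minimizes, over all $h$ of dimension $d$,

$$V_n(h)=\frac1n\min_{\#I=k}\sum_{i\in I}D_h(X_i).\tag{1}$$

Maronna (2005) and Cevallos-Valdiviezo and Van Aelst (2019) gave algorithms for (1). Croux, García-Escudero, Gordaliza, Ruwet and San Martín (2017) proved existence and consistency without moments, and mentioned the Cauchy distribution as a case within reach of the method. They also derived influence functions. These are unbounded along the optimal strip, a feature that Zamar (1992) had met in orthogonal regression. Their asymptotic variances are formal, since they rest on a differentiability hypothesis that is left unverified.

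So the method needs no moments to exist, but remote points in the strip can have any influence. How many moments does it need to be accurate? We answer this for elliptical distributions, with necessary and sufficient conditions. For the eigenvalues, trimming around a subspace of codimension $q$ saves exactly $q$ moments.

The number $q$ is easy to guess. Conditioning a Student vector on $q$ coordinates adds $q$ degrees of freedom (Kotz and Nadarajah, 2004), and restriction to a fixed strip acts similarly. The difficulty is that the fitted strip is tilted by the data. The strips near the optimal one sweep out a cone, and inside a cone $X$ keeps its original tails. We show that in the root-$n$ regime the remote part of the relevant cone contains no observations, with probability tending to one. This only just holds for $q=2$. For $q=1$ with infinite mean the root-$n$ regime is lost, and remote points determine the limit law.

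Related results concern other estimators. Asymptotic normality was proved for least trimmed squares regression by Víšek (2006) and, under second moments of the regressors, by Zuo (2022). For projection pursuit it was proved by Cui, He and Ng (2003). Stable limits for untrimmed covariances are well known; see Kokoszka, Stoev and Xiong (2019). The minimizer of a fractional Brownian motion plus a parabola appears in McKeague and Sen (2010, Theorem 4.1), where the observations are themselves fractional Brownian paths. Its Brownian case is the cube-root limit studied by Kim and Pollard (1990).

Section 2 fixes the model and gives preliminary results. Section 3 treats the subspace, and Section 4 the eigenvalues and eigenvectors. Section 5 deals with hyperplanes when the mean is infinite. Section 6 specializes to Student distributions, and Section 7 concludes. Proofs are in the Appendix.

## 2. Notation and preliminary results

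Throughout, $\alpha\in(0,1)$ and $1\le d<p$ are fixed, and $X_1,\dots,X_n$ are independent copies of a vector $X$ with density

$$f(x)=|\Sigma|^{-1/2}g\big((x-\mu)'\Sigma^{-1}(x-\mu)\big),\qquad g:[0,\infty)\to(0,\infty)\ \text{non-increasing}.\tag{2}$$

The eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ of $\Sigma$ satisfy $\lambda_d>\lambda_{d+1}$. No smoothness of $g$ is assumed. By equivariance we take $\mu=0$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, with diagonal blocks $\Sigma_1,\Sigma_2$ of sizes $d,q$. The eigenvectors $v_i$ are then the coordinate vectors.

Write $x=(u,z)$ and $X=(U,Z)$ in $\mathbb R^d\times\mathbb R^q$, and put $Y=\Sigma^{-1/2}X$ and $W=\Sigma_1^{-1/2}U$. Let $h_0=\{z=0\}$, and let $S=\{\|z\|^2\le s_0\}$ be the strip of probability $1-\alpha$ around $h_0$. We denote by $f_0>0$ the density of $\|Z\|^2$ at $s_0$. As usual, $P_n$ is the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$.

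For $j\ge0$ consider the condition

$$(M_j)\qquad E\|X\|^{\,j-q}<\infty .$$

It holds automatically if $j\le q$, because $f$ is bounded. For limit laws below the thresholds we use, with $\nu>0$,

$$(R_\nu)\qquad t\mapsto g(t^2)\ \text{is regularly varying at infinity with index } -(p+\nu).$$

The first lemma locates the gain of $q$ moments. Let $\Pi$ be the measure $g(u'\Sigma_1^{-1}u)\,du$ on $\mathbb R^d$.

**Lemma 1.** *There are constants $c,C>0$ such that $f(u,z)\le Cg(u'\Sigma_1^{-1}u)$ everywhere and $f(u,z)\ge c\,g(4u'\Sigma_1^{-1}u)$ on $S$. Each of $\int\|u\|^jd\Pi$ and $E[\|U\|^jI_S]$ is finite if and only if $(M_j)$ holds.*

Subspaces near $h_0$ are parametrized by $\theta=(a,B)\in\mathbb R^q\times\mathbb R^{q\times d}$, through

$$e_\theta(x)=(I+BB')^{-1/2}(z-Bu)-a,\qquad h_\theta=\{e_\theta=0\},\qquad D_\theta=\|e_\theta\|^2 .$$

Thus $B$ gives the direction and $\|a\|$ is the distance to the centre. Put $m_h=\min(D_h,s_0)$, $m_\theta=m_{h_\theta}$ and $\gamma_j=E[Z_j^2I_S]$. With $f_Z$ the density of $Z$ and $\sigma$ the surface measure, let

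$$\Gamma=(1-\alpha)I_q-s_0^{-1/2}\int_{\|z\|^2=s_0}zz'f_Z(z)\,d\sigma(z).$$

**Lemma 2.** *The function $h\mapsto Pm_h$ has its unique minimum at $h_0$, and $\hat h\to h_0$ in probability. Moreover $Pm_\theta-Pm_0=Q(\theta)+o(\|\theta\|^2)$, where*

$$Q(\theta)=a'\Gamma a+\sum_{i\le d}\sum_{j\le q}\gamma_j\Big(\frac{\lambda_i}{\lambda_{d+j}}-1\Big)B_{ji}^2$$

*is positive definite.*

The consistency statement is essentially Theorems 3 and 4 of Croux et al. (2017); we include a short proof under (2). We write $\hat\theta=(\hat a,\hat B)$ for the parameter of $\hat h$, which is defined with probability tending to one.

The next lemma replaces the random radius of the strip by a fixed one. Let $s_n(\theta)$ be the $k$th smallest of the $D_\theta(X_i)$.

**Lemma 3.** *For every $\varepsilon_n\downarrow0$, uniformly in $\|\theta\|\le\varepsilon_n$,*

$$s_n(\theta)-s_0=-f_0^{-1}(P_n-P)I_S+o_P(n^{-1/2}+\|\theta\|),$$

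$$V_n(h_\theta)-V_n(h_0)=Q(\theta)+(P_n-P)(m_\theta-m_0)+o_P(n^{-1}+\|\theta\|^2).$$

## 3. Asymptotic normality of the subspace

**Theorem 1 (Subspace).** *If $(M_2)$ holds, and in particular whenever $q\ge2$, then*

$$\sqrt n\,\hat a=\Gamma^{-1}\mathbb G_n(zI_S)+o_P(1),\qquad \sqrt n\,\hat B_{ji}=\frac{\lambda_{d+j}}{(\lambda_i-\lambda_{d+j})\gamma_j}\,\mathbb G_n(u_iz_jI_S)+o_P(1).$$

*The functions on the right are square integrable, so $\sqrt n\,\hat\theta$ is asymptotically centred normal.*

For $q\ge2$ the theorem covers laws with no finite moment of any positive order. The converse for $q=1$ is Theorem 4.

## 4. Eigenvalues and eigenvectors

Let $\hat C$ be the covariance matrix, with divisor $k$, of the retained observations. Denote its leading eigenvalues by $\hat\Lambda_1\ge\dots\ge\hat\Lambda_d$ and the corresponding unit eigenvectors by $\hat v_1,\dots,\hat v_d$. These eigenvectors span the direction of $\hat h$, and so do the orthonormal columns of

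$$\hat N=\begin{pmatrix}I\\ \hat B\end{pmatrix}(I+\hat B'\hat B)^{-1/2}.$$

Hence the $d\times d$ matrix $\hat K=\hat N'\hat C\hat N$ has eigenvalues $\hat\Lambda_i$ and eigenvectors $\hat N'\hat v_i$.

Under $(M_2)$ define

$$K=\frac{E[UU'I_S]}{1-\alpha},\qquad K_0=E\big[UU'\,\big|\,\|Z\|^2=s_0\big],\qquad \Psi(x)=\frac{(uu'-K_0)I_S(x)}{1-\alpha}+K_0-K .$$

Then $P\Psi=0$, and $K$ is diagonal with entries $\Lambda_i=\lambda_iE[W_1^2I_S]/(1-\alpha)$. For large $n$, let $b_n$ be the solution of

$$n\,E\big[\min(\|W\|^4/b_n^2,\,1)\,I_S\big]=1.\tag{3}$$

Note that $b_n^2/n$ increases to $E[\|W\|^4I_S]$, which is finite exactly under $(M_4)$.

**Theorem 2 (Components).**

(a) *If $(M_2)$ fails, then $\hat\Lambda_1\to\infty$ in probability.*

(b) *If $(M_2)$ holds, then $b_n=o(n)$ and*

$$\hat K=K+P_n\Psi+o_P(b_n/n).\tag{4}$$

*In particular $\hat K\to K$ in probability.*

(c) *If $(M_4)$ holds, and in particular whenever $q\ge4$, then $\sqrt n(\hat K-K)=\mathbb G_n\Psi+o_P(1)$. This is asymptotically normal, jointly with $\sqrt n\,\hat\theta$.*

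(d) *Suppose that $(M_2)$ holds and $(M_4)$ fails. Then $\sqrt n(\operatorname{tr}(A\hat K)-c_n)$ is not tight for any symmetric $A\ne0$ and any constants $c_n$. In particular, $\hat\Lambda_1+\dots+\hat\Lambda_d$ is not root-$n$ consistent. If $d\ge2$, no $\hat v_i$ with $i\le d$ is root-$n$ consistent for $v_i$.*

Suppose that $(M_2)$ holds and that $\lambda_i$, $i\le d$, is simple. With the sign of $\hat v_i$ chosen suitably, first-order perturbation gives

$$\hat\Lambda_i-\Lambda_i=(\hat K-K)_{ii}+R_n,\qquad \hat v_i-v_i=\sum_{j\le d,\,j\ne i}\frac{\hat K_{ji}}{\Lambda_i-\Lambda_j}v_j+\sum_{j\le q}\hat B_{ji}v_{d+j}+R_n',\tag{5}$$

where both remainders are $O_P(\|\hat K-K\|^2+n^{-1})$.

Under $(M_4)$, Theorems 1 and 2 therefore justify the formal variances of Croux et al. (2017) for simple leading components, up to their consistency factor. In the notation of their preprint, $A_{ii}/G=(K_0)_{ii}$. For smooth $g$, integration by parts gives $H_{ij}=-\lambda_iE[X_j^2I_S]/2$ when $i\le d$ and $j\ne i$. With these identities, their influence functions are the ones obtained here.

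Expansion (4) also yields the limit law between the two thresholds. Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$. For $1<\beta<2$, let $\mathbb S_\beta$ be the $\beta$-stable symmetric random matrix with

$$\log Ee^{\mathrm i\operatorname{tr}(A\mathbb S_\beta)}=\beta\Big(1-\frac\beta2\Big)E\int_0^\infty\big(e^{\mathrm ix\,\omega'A\omega}-1-\mathrm ix\,\omega'A\omega\big)\frac{dx}{x^{1+\beta}}$$

for symmetric $A$. Let $\mathbb S_2$ be centred Gaussian with $\operatorname{Var}\operatorname{tr}(A\mathbb S_2)=E(\omega'A\omega)^2$.

**Theorem 3 (Stable limits).** *Assume $(R_\nu)$ with $\beta=(\nu+q)/2\in(1,2]$, and suppose that $(M_4)$ fails, as it must if $\beta<2$. Then*

$$\frac n{b_n}(\hat K-K)\ \xrightarrow{d}\ \frac1{1-\alpha}\,\Sigma_1^{1/2}\,\mathbb S_\beta\,\Sigma_1^{1/2}.$$

By (5), in this regime the subspace converges at the rate $\sqrt n$, while for $d\ge2$ the simple axes inside it converge at the slower rate $n/b_n$.

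## 5. Hyperplanes when the mean is infinite

Condition $(M_2)$ fails only if $q=1$ and $E\|X\|=\infty$, and we assume both in this section. Put

$$r=\sqrt{s_0/\lambda_p},\qquad \rho(t)=\min(t^2,r^2),\qquad \rho_v(y)=\rho(v'y),\qquad \gamma=E[Y_p^2;|Y_p|\le r].$$

Here $P_n$ and $P$ refer to the spherical vectors $Y_i$. For $\eta\in\mathbb R^d$ let $v(\eta)=(-\eta,1)/\sqrt{1+\|\eta\|^2}$. We describe the direction of $\hat h$ by $\hat\eta_i=\sqrt{\lambda_i/\lambda_p}\,\hat B_{1i}$.

The problem now splits into an exactly isotropic random field and a deterministic drift.

**Lemma 4.** *The vector $\hat\eta$ minimizes, up to an error $O_P(1/n)$, the function $P_n\rho_{v(\eta)}+\psi(\eta)$, where*

$$0\le\psi(\eta)=-\gamma\log\big(\lambda_p\,v(\eta)'\Sigma^{-1}v(\eta)\big)=\gamma\sum_{i\le d}\Big(1-\frac{\lambda_p}{\lambda_i}\Big)\eta_i^2+O(\|\eta\|^4).$$

Let $T=(Y_1^2+Y_2^2)^{1/2}$ and $\ell(t)=E\min(T,t)$. Define $\delta_n$ by $n\delta_n^2=\ell(1/\delta_n)$.

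**Theorem 4 (Loss of the root-$n$ rate).** *If $q=1$ and $E\|X\|=\infty$, then $\sqrt n\|\hat B\|\to\infty$ in probability. On the other hand, $\hat B=O_P(\delta_n)$ and $\delta_n=o(n^{-1/3})$.*

No regularity of the tail is needed for this result. Under regular variation the noise becomes self-similar.

**Lemma 5.** *Assume in addition $(R_\nu)$ with $0<\nu\le1$. If $v$ and $w$ are unit vectors at angle $\phi\to0$, then*

$$P(\rho_v-\rho_w)^2\sim c_\nu\,\phi^2\ell(1/\phi),\qquad c_\nu=\frac{2^{5-\nu}\,\nu\,r^{4-\nu}}{\pi(1+\nu)(2-\nu)(4-\nu)}.$$

Let $\mathbb B_H$ be the continuous centred Gaussian field on $\mathbb R^d$ with $\mathbb B_H(0)=0$ and $E(\mathbb B_H(t)-\mathbb B_H(t'))^2=\|t-t'\|^{2H}$. For $H<1$ this is Lévy's fractional Brownian field, and for $H=1$ it is linear.

**Theorem 5 (Fractional Brownian limit).** *Let $q=1$ and $E\|X\|=\infty$, and assume $(R_\nu)$ with $0<\nu\le1$. With $H=(\nu+1)/2$,*

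$$\frac{\hat\eta}{\delta_n}\ \xrightarrow{d}\ \operatorname*{argmin}_{t\in\mathbb R^d}\Big\{c_\nu^{1/2}\,\mathbb B_H(t)+\gamma\sum_{i\le d}\Big(1-\frac{\lambda_p}{\lambda_i}\Big)t_i^2\Big\}.$$

*The minimizer is almost surely unique, and its law is not degenerate.*

## 6. Student distributions

The Student law with $\nu$ degrees of freedom satisfies $(R_\nu)$, and it satisfies $(M_j)$ if and only if $\nu+q>j$. Also $P(T>t)=(1+t^2/\nu)^{-\nu/2}$. Solving for $b_n$ and $\delta_n$ gives the following rates and limits.

| $\nu+q$ | Direction of the subspace | Matrix $\hat K$ |
|---|---|---|
| $>4$ | $\sqrt n$, normal | $\sqrt n$, normal |
| $=4$ | $\sqrt n$, normal | $\sqrt{n/\log n}$, normal |
| in $(2,4)$ | $\sqrt n$, normal | $n^{1-2/(\nu+q)}$, stable of index $(\nu+q)/2$ |
| $=2$ | $\sqrt{n/\log n}$, normal | $\hat\Lambda_1\to\infty$ |
| $<2$ | $n^{1/(3-\nu)}$, Theorem 5 with $H=(\nu+q)/2$ | $\hat\Lambda_1\to\infty$ |

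Letting $\nu\downarrow0$ in the last row shows that the exponent $1/3$ in Theorem 4 cannot be increased.

The Cauchy distribution falls in four different rows, according as $q=1$, $2$, $3$ or $q\ge4$. For $q=1$ we have $r=\cot(\pi\alpha/2)$, $\gamma=\frac2\pi(r-\arctan r)$ and $\delta_n^2\sim(\log n)/(2n)$, so that

$$\sqrt{\frac n{\log n}}\,\hat B_{1i}\ \xrightarrow{d}\ N\Big(0,\ \frac{\pi r^3}{12(r-\arctan r)^2}\,\frac{\lambda_i\lambda_p}{(\lambda_i-\lambda_p)^2}\Big).$$

## 7. Conclusions

At the elliptical distributions (2), trimmed PCA needs $2-q$ moments to estimate the subspace at the rate $\sqrt n$, and $4-q$ to do so for the eigenvalues. Good leverage points are thus asymptotically harmless when at least four dimensions are discarded. They matter most in orthogonal regression, where $q=1$. These thresholds belong to the estimator and not to the problem: with known centre, the shape estimator of Tyler (1987) is root-$n$ consistent at all of these laws.

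Our results concern the global minimizer of (1) in fixed dimension. We have not treated non-elliptical laws, or the individual eigenvectors when $(M_2)$ fails.

## Appendix A. Proofs

Constants $c,C>0$ do not depend on $n$ or $\delta$, and may change from line to line. Put $\alpha_n=1-k/n$, $\bar u=1+\|u\|$ and $\bar q=\max(q,2)$. By Lemma 1, $(M_2)$ is equivalent to $\int\bar u^{\bar q}d\Pi<\infty$. We use four preliminary facts.

*Dual formula.* As in Rockafellar and Uryasev (2000),

$$V_n(h)=\max_{s\ge0}\{P_n\min(D_h,s)-\alpha_ns\}.\tag{A.1}$$

Indeed, each term in braces is at most $V_n(h)$, with equality at the $k$th smallest value of $D_h(X_i)$.

*Maximal inequality.* All function classes below are piecewise polynomial of bounded degree, with pieces cut out by a bounded number of polynomial inequalities of bounded degree. They are therefore VC-subgraph classes of bounded index. Such a class is Donsker if it is bounded, and if it has envelope $F$, then

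$$E\sup_\varphi|\mathbb G_n\varphi|\le C(PF^2)^{1/2}.\tag{A.2}$$

See van der Vaart and Wellner (1996, Section 2.6 and Theorem 2.14.1).

*Moving ellipsoids.* For continuous $G$ put

$$\Phi_G(A,a,s)=\int_{\{y\in\mathbb R^q:\ \|A^{1/2}y-a\|^2\le s\}}G(\|y\|^2)\,dy .$$

Polar coordinates show that $\Phi_G$ is $C^1$ near $(\Sigma_2,0,s_0)$, with gradient bounded by $C\sup_{[0,C]}|G|$. It is even in $a$. The vector $Z_B=(I+BB')^{-1/2}(Z-BU)$ has scatter matrix

$$A_B=\Sigma_2+B\Sigma_1B'-\tfrac12(BB'\Sigma_2+\Sigma_2BB')+O(\|B\|^4).\tag{A.3}$$

Consequently

$$\Phi_G(A_B,a,s)=\Phi_G(\Sigma_2,0,s_0)+(s-s_0)\,\partial_s\Phi_G(\Sigma_2,0,s_0)+o(\|\theta\|+|s-s_0|).\tag{A.4}$$

*Ties.* For $k>p$, each $k$-subset $I$ almost surely has a unique least squares subspace. That subspace is independent of every $X_j$ with $j\notin I$, and $X_j$ has a density. So no retained point ties with a trimmed one. Almost surely, the retained points are exactly those in $\hat S=\{D_{\hat h}\le\hat s\}$, where $\hat s$ is the $k$th smallest value of $D_{\hat h}(X_i)$.

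**Proof of Lemma 1:** The upper bound follows from the monotonicity of $g$. On $S$ we have $z'\Sigma_2^{-1}z\le c_1$ for some $c_1$. Now $g(t+c_1)\ge c\,g(4t)$ for all $t\ge0$, by monotonicity if $t\ge c_1/3$ and by positivity otherwise. This gives the lower bound. In polar coordinates, both $\int\|u\|^jd\Pi$ and $E\|X\|^{j-q}$ are comparable to $\int_0^\infty t^{j+d-1}g(t^2)\,dt$. The two density bounds transfer this to $E[\|U\|^jI_S]$. □

**Proof of Lemma 2:** Let $G_0(t)=\int_{\mathbb R^d}g(\|w\|^2+t)\,dw$. It is continuous by dominated convergence, since $g$ has at most countably many jumps. It is strictly decreasing, since otherwise $g$ would be constant on a half-line.

Write $h=\{N'x=a\}$ with $N'N=I_q$, and put $A=N'\Sigma N$. Then $N'X$ has density $f_A(y)=|A|^{-1/2}G_0(y'A^{-1}y)$. By the inequality of Anderson (1955),

$$P(D_h\le s)\le P(\|N'X\|^2\le s).$$

If $a\ne0$ this is strict for small $s$, because $f_A(a)<f_A(0)$.

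Next, $\|N'X\|^2$ has the law of $\sum_{j\le q}\kappa_jY_j^2$, where $\kappa_1\ge\dots\ge\kappa_q$ are the eigenvalues of $A$. Interlacing gives $\kappa_j\ge\lambda_{d+j}$. Because of the gap, equality for all $j$ forces the range of $N$ to be $h_0^\perp$. Hence $Pm_h=\int_0^{s_0}P(D_h>s)\,ds$ is uniquely minimized at $h_0$. This function is continuous and tends to $s_0>Pm_0$ as $\|a\|\to\infty$, so the minimum is well separated. By (A.1),

$$P_nm_{\hat h}-\alpha_ns_0\le V_n(\hat h)\le V_n(h_0)=Pm_0-\alpha s_0+o_P(1).$$

With (A.2) this gives $Pm_{\hat h}\to Pm_0$ in probability, and consistency follows.

For the expansion, write $Pm_\theta=\mathcal M(A_B,a)$, where $\mathcal M(A,a)=\int\min(\|y-a\|^2,s_0)f_A(y)\,dy$. Its gradient in $a$ is

$$-2\int_{\|y-a\|^2\le s_0}(y-a)f_A(y)\,dy .$$

This vanishes at $a=0$. Its Jacobian in $a$ is jointly continuous in $(A,a)$ and equals $2\Gamma$ at $(\Sigma_2,0)$. Thus $\mathcal M(A_B,a)-\mathcal M(A_B,0)=a'\Gamma a+o(\|a\|^2)$ as $\theta\to0$.

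The matrix $\Gamma$ is diagonal by symmetry. Let $z^{(j)}$ be an endpoint of the chord of the ball $\{\|z\|^2\le s_0\}$ that passes through $z$ parallel to the $j$th axis. Integration along these chords gives

$$\Gamma_{jj}=\int_{\|z\|^2\le s_0}\big(f_Z(z)-f_Z(z^{(j)})\big)dz>0 .$$

Finally, $\mathcal M(A,0)=E\min(\tilde Y'A\tilde Y,s_0)$ with $\tilde Y=\Sigma_2^{-1/2}Z$. By dominated convergence, its differential at $\Sigma_2$ is $A\mapsto\sum_jA_{jj}\gamma_j/\lambda_{d+j}$. Inserting (A.3) gives the second part of $Q$. □

**Proof of Lemma 3:** Put $H_n(\theta,t)=P_n(D_\theta>t)-\alpha_n$, which is non-increasing in $t$. By (A.1),

$$V_n(h_\theta)=P_nm_\theta-\alpha_ns_0+\max_s\int_{s_0}^sH_n(\theta,t)\,dt.\tag{A.5}$$

We have $P(D_\theta\le t)=\Phi_{G_0}(A_B,a,t)$. Let $\tau=n^{-1/2}+\|\theta\|$ and $\xi_n=(P_n-P)I_S$. By (A.4) and asymptotic equicontinuity, for each fixed $R$,

$$H_n(\theta,t)=-f_0(t-s_0)-\xi_n+o_P(\tau)$$

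uniformly in $\|\theta\|\le\varepsilon_n$ and $|t-s_0|\le R\tau$. For large $R$, with probability close to one, $H_n(\theta,\cdot)$ changes sign in this range for all such $\theta$. The change occurs at $s_n(\theta)$, which gives the first claim. It also follows that the maximum in (A.5) is $\xi_n^2/(2f_0)+o_P(\tau^2)$. The leading term does not depend on $\theta$, so Lemma 2 gives the second claim. □

**Proof of Theorem 1:** Let $\|\theta\|\le\delta\le1$. If $\|z\|^2\le2s_0$ or $D_\theta(x)\le2s_0$, then

$$\|z\|\le C(1+\delta\|u\|),\qquad\|e_\theta(x)-z\|\le C\delta\bar u.\tag{A.6}$$

The function $\min(\|\cdot\|^2,s_0)$ is bounded and Lipschitz. Hence $|m_\theta-m_0|$ is at most

$$F_\delta=C\min(\delta\bar u,1)\,I\{\|z\|\le C(1+\delta\|u\|)\}.$$

By Lemma 1, for every $L\ge0$,

$$P(F_\delta^2;\|u\|\ge L)\le C\int_{\|u\|\ge L}\min(\delta\bar u,1)^2(1+\delta\bar u)^q\,d\Pi\le C\delta^2\int_{\|u\|\ge L}\bar u^{\bar q}\,d\Pi.\tag{A.7}$$

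Under $(M_2)$, therefore, $PF_\delta^2\le C\delta^2$.

By Lemmas 2 and 3, with probability tending to one,

$$c\|\hat\theta\|^2\le|(P_n-P)(m_{\hat\theta}-m_0)|+n^{-1}.$$

Consider the shells $2^{j-1}<\sqrt n\|\theta\|\le2^j$ inside the unit ball. For large $j$, (A.2) and Markov's inequality bound by $C2^{-j}$ the probability that this inequality holds somewhere in the $j$th shell. Summing over $j$ gives $\hat\theta=O_P(n^{-1/2})$.

Now put $\mathcal R_\theta=m_\theta-m_0+2z'(a+Bu)I_S$. As $\delta\to0$, the function $\delta^{-1}\sup_{\|\theta\|\le\delta}|\mathcal R_\theta|$ tends to zero off the boundary of $S$. It is bounded on $\{\|u\|\le L\}$. By (A.7) and Lemma 1, its $L^2(P)$ norm on $\{\|u\|>L\}$ is small for large $L$, uniformly in $\delta$. It thus tends to zero in $L^2(P)$. By (A.2) and Lemma 3, uniformly in $\|\theta\|\le R/\sqrt n$,

$$V_n(h_\theta)-V_n(h_0)=Q(\theta)-2(P_n-P)\big[z'(a+Bu)I_S\big]+o_P(1/n).$$

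The minimizer $\tilde\theta$ of the quadratic on the right is $O_P(n^{-1/2})$. Comparing the values at $\hat\theta$ and $\tilde\theta$ gives $Q(\hat\theta-\tilde\theta)=o_P(1/n)$, which is the stated expansion. □

**Proof of Theorem 2:** (a) Lemmas 2 and 3 need no moments, and give $(\hat\theta,\hat s)\to(0,s_0)$ in probability. For fixed $L$, the uniform law of large numbers yields

$$\hat\Lambda_1\ge\hat C_{11}\ge\frac nk\min_{t\in\mathbb R}P_n\big[(u_1-t)^2I_{\hat S};\|u\|\le L\big]\ \xrightarrow{P}\ \frac{E[U_1^2I_S;\|U\|\le L]}{1-\alpha}.$$

By Lemma 1, the limit tends to infinity with $L$.

(b) For $\varepsilon>0$, the variable $n\min(\|W\|^4/(\varepsilon n)^2,1)I_S$ tends to zero and is dominated by $\|W\|^2I_S/\varepsilon$. So $b_n=o(n)$. Also $b_n\ge c\sqrt n$, and (3) with the lower bound in Lemma 1 gives

$$n\int\min(\|u\|^4/b_n^2,1)\,d\Pi\le C.\tag{A.8}$$

By Theorem 1 and Lemma 3, it suffices to consider strips $S_{\theta,s}=\{D_\theta\le s\}$ with $\|\theta\|+|s-s_0|\le R/\sqrt n$, for fixed $R$. By (A.6), all of them agree with $S$ outside

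$$\mathcal D_n=\big\{\,|\|z\|-\sqrt{s_0}|\le Cy_n(u)\,\big\},\qquad y_n(u)=\bar u/\sqrt n .$$

The section of $\mathcal D_n$ at $u$ has volume at most $C(y_n+y_n^q)$. Let $\mathcal E_n=\{x'\Sigma^{-1}x\le b_n\}$.

*1. The remote part of $\mathcal D_n$ contains no observations.* On $\mathcal D_n\setminus\mathcal E_n$ we have $\|u\|\ge c\sqrt{b_n}$ for large $n$. For $0<\varepsilon<1$ we have $y_n+y_n^q\le2\varepsilon+C_\varepsilon y_n^{\bar q}$, and also $ny_n^{\bar q}\le\bar u^{\bar q}$. Hence

$$nP(\mathcal D_n\setminus\mathcal E_n)\le C\varepsilon\,n\Pi(\|u\|\ge c\sqrt{b_n})+C_\varepsilon\int_{\|u\|\ge c\sqrt{b_n}}\bar u^{\bar q}d\Pi .$$

The first term is at most $C\varepsilon$ by (A.8), and the second tends to zero by $(M_2)$. So $nP(\mathcal D_n\setminus\mathcal E_n)\to0$.

*2. The rest of $\mathcal D_n$ has negligible fluctuations.* The functions $uu'(I_{S_{\theta,s}}-I_S)I_{\mathcal E_n}$ have envelope $\|u\|^2I_{\mathcal D_n\cap\mathcal E_n}$. On $\mathcal E_n$ we have $y_n\le C\sqrt{b_n/n}\to0$. By (A.8), the second moment of the envelope is at most

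$$C\sqrt{b_n/n}\int_{\|u\|\le C\sqrt{b_n}}\|u\|^4d\Pi=o(b_n^2/n).$$

By (A.2), $P_n-P$ is uniformly $o_P(b_n/n)$ on these functions.

*3. Their mean depends only on the radius, to first order.* Regressing $U$ on $Z_B$ with respect to the scatter matrix gives

$$U=J_BZ_B+\Omega_B^{1/2}W_B,\qquad J_B=O(\|B\|),\qquad\Omega_B=\Sigma_1+O(\|B\|^2).$$

Here $(W_B,A_B^{-1/2}Z_B)$ is an orthogonal transform of $Y$. The sets $S_{\theta,s}$ and $\mathcal E_n$ are invariant under $W_B\mapsto-W_B$, so the cross terms vanish and

$$P[uu'I_{S_{\theta,s}}I_{\mathcal E_n}]=\Omega_B\,\Phi_{G_n}(A_B,a,s)+O(\|B\|^2),$$

where

$$G_n(t)=\int_{\|w\|^2+t\le b_n}w_1^2\,g(\|w\|^2+t)\,dw .$$

Under $(M_2)$, the continuous functions $G_n$ converge locally uniformly to the untruncated integral $G$. Apply (A.4) to $G$ and the gradient bound to $G-G_n$. Since $\Sigma_1\partial_s\Phi_G(\Sigma_2,0,s_0)=f_0K_0$, we get, uniformly,

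$$P[uu'(I_{S_{\theta,s}}-I_S)I_{\mathcal E_n}]=f_0K_0(s-s_0)+o(n^{-1/2}).$$

*4. Conclusion.* Steps 1–3 and Lemma 3 give

$$P_n[uu'I_{\hat S}]=P_n[uu'I_S]-K_0(P_n-P)I_S+o_P(b_n/n).$$

Moreover $P_n[uI_{\hat S}]=O_P(n^{-1/2})$. This follows from Step 1, the central limit theorem for $uI_S$, and the bound $P[\|u\|I_{\mathcal D_n\cap\mathcal E_n}]\le Cn^{-1/2}\int\bar u^2d\Pi$. Thus the upper left block $\hat C_{uu}$ of $\hat C$ satisfies (4).

Finally, $\hat C-\hat N\hat K\hat N'$ is the covariance of the retained residuals. It has norm at most $\hat s$, and its range is orthogonal to that of $\hat N$. Its upper left block is therefore $O(\hat s\|\hat B\|^2)$, and $\hat K=\hat C_{uu}+O_P(1/n)$. Consistency follows from the law of large numbers for $\Psi$.

(c) Under $(M_4)$, we have $b_n=O(\sqrt n)$ and $\Psi$ is square integrable. Apply (4) and Theorem 1.

(d) Now $n/b_n^2\to0$. Put $\xi=U'AU\,I_S$, and let $\xi_i$ be its value at $X_i$. If the sequence were tight, (4) would give $(\sum_{i\le n}\xi_i-c_n')/b_n\to0$ in probability for some constants $c_n'$. By the degenerate convergence criterion (Gnedenko and Kolmogorov, 1954, Chapter 4), this implies

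$$nE\min\big((\xi-\operatorname{med}\xi)^2/b_n^2,1\big)\to0 .$$

Since $n/b_n^2\to0$, we would also have $nE\min(\xi^2/b_n^2,1)\to0$.

However, $\xi=\|W\|^2I_S\cdot\omega'\tilde A\omega$, where $\tilde A=\Sigma_1^{1/2}A\Sigma_1^{1/2}$ and $\omega=W/\|W\|$ is uniform and independent of $\|W\|^2I_S$. By (3),

$$nE\min(\xi^2/b_n^2,1)\ge E\min\big((\omega'\tilde A\omega)^2,1\big)>0,$$

a contradiction.

The choice $A=I$ gives the claim on the eigenvalues. If $\hat v_i=\pm v_i+O_P(n^{-1/2})$, then $\hat K\hat N'\hat v_i=\hat\Lambda_i\hat N'\hat v_i$ gives $\hat K_{ji}=O_P(n^{-1/2})$ for $j\ne i$. This has just been excluded. □

**Proof of Theorem 3:** Condition $(M_2)$ holds because $\nu+q>2$. On the event $X\in S$, the vector $W$ has sub-probability density

$$\int_{y'\Sigma_2y\le s_0}g(\|w\|^2+\|y\|^2)\,dy\sim c\,g(\|w\|^2)\qquad(\|w\|\to\infty).$$

By Karamata's theorem (Bingham, Goldie and Teugels, 1987), the tail of $\zeta=\|W\|^2I_S$ is regularly varying with index $-\beta$.

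If $\beta<2$, the same theorem and (3) give $nP(\zeta>b_nx)\to(1-\beta/2)x^{-\beta}$ for all $x>0$. If $\beta=2$, they give $nP(\zeta>b_nx)\to0$ and $nb_n^{-2}E[\zeta^2;\zeta\le b_n]\to1$.

We have $WW'I_S=\zeta\,\omega\omega'$, with $\omega$ independent of $\zeta$. Apply the classical limit theorem for sums to each $\zeta\,\omega'A\omega$. By the Cramér–Wold device, $(n/b_n)(P_n-P)[WW'I_S]\to\mathbb S_\beta$ in law. The remaining term of $P_n\Psi$ is $O_P(n^{-1/2})=o_P(b_n/n)$, so (4) completes the proof. □

**Proof of Lemma 4:** Write a hyperplane as $\{v'y=b\}$ with $\|v\|=1$ and $y=\Sigma^{-1/2}x$. The squared distance from $x$ to it is $(v'y-b)^2/(v'\Sigma^{-1}v)$. Let $V_n^*(v,b)$ be $1/n$ times the sum of the $k$ smallest $(v'Y_i-b)^2$, and put $V_n^*(v)=\min_bV_n^*(v,b)$. Then $v(\hat\eta)$ minimizes $\log V_n^*(v)-\log(v'\Sigma^{-1}v)$. We claim that

$$V_n^*(v)=P_n\rho_v-\alpha r^2+O_P(1/n)\quad\text{uniformly in }v.\tag{A.9}$$

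For the upper bound take $b=0$ and use the analogue of (A.5). The integrand is non-increasing and lies uniformly within $O_P(n^{-1/2})$ of $P(Y_1^2>t)-\alpha$. The latter vanishes at $r^2$ with negative derivative, so the maximum is $O_P(1/n)$.

For the lower bound, (A.1) gives $V_n^*(v,b)\ge P_n\rho(v'y-b)-\alpha_nr^2$. Put $\bar b=\min(|b|,1)$. The proof of Lemma 2, for hyperplanes parallel to $h_0$, shows that $E\rho(Y_1-b)-E\rho(Y_1)\ge c\bar b^2$. The functions $(\rho(v'y-b)-\rho(v'y))/\bar b$ are uniformly bounded. By (A.2), uniformly in $v$ and $b$,

$$P_n\rho(v'y-b)-P_n\rho_v\ge c\bar b^2-O_P(n^{-1/2})\,\bar b\ge-O_P(1/n).$$

This proves (A.9).

Since $P_n\rho_v-\alpha r^2=\gamma+O_P(n^{-1/2})$ uniformly, expanding the logarithm gives $\gamma\log V_n^*(v)=\text{const}+P_n\rho_v+O_P(1/n)$. The expansion of $\psi$ is immediate. □

**Proof of Theorem 4:** *1. Upper bound.* The function $\rho_{v(\eta)}$ is $m_{(0,\eta)}$ for $\Sigma=I$ and $s_0=r^2$. Use the first inequality in (A.7) with $q=1$, and polar coordinates. The envelope of $\{\rho_{v(\eta)}-\rho_{v(0)}:\|\eta\|\le\delta\}$ then satisfies

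$$PF_\delta^2\le C\delta^2\big(1+E\min(\|Y\|,1/\delta)\big)\le C\delta^2\ell(1/\delta),\tag{A.10}$$

where the last step uses $\|Y\|\le\sum_j|Y_j|$.

We have $n\delta_n^2\to ET=\infty$ and $n\delta_n^3=E\min(\delta_nT,1)\to0$. Also $P\rho_v$ does not depend on $v$. Lemmas 2 and 4 therefore give, with probability tending to one,

$$c\|\hat\eta\|^2\le|(P_n-P)(\rho_{v(\hat\eta)}-\rho_{v(0)})|+\delta_n^2 .$$

By (A.2), (A.10) and the monotonicity of $\ell$, the shell $2^{j-1}<\|\eta\|/\delta_n\le2^j$ contributes probability at most $C2^{-j}$ for large $j$. So $\hat\eta=O_P(\delta_n)$.

*2. Reduction by isotropy.* We exploit stationarity of the noise, as is familiar from Groeneboom (1989). Fix $R>0$ and an integer $N$. Let $\mathcal C_0=\{v(\eta):\|\eta\|\le R/\sqrt n\}$. Let $O$ be the rotation in the plane of the first and last axes that takes $v(0)$ to $v(4Re_1/\sqrt n)$, where $e_1$ is the first coordinate vector of $\mathbb R^d$. Put

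$$\mathcal C_j=O^j\mathcal C_0,\qquad\zeta_j=\min_{v\in\mathcal C_j}nP_n\rho_v .$$

The sequence $(\zeta_j)_{j\in\mathbb Z}$ is stationary because $Y$ is spherical. For $M>0$ let $E_j$ be the event that $\zeta_j\le\zeta_i+M$ whenever $|i-j|\le N$.

The function $n\psi$ is bounded on the caps $\mathcal C_j$ with $|j|\le N$. So, given $\varepsilon>0$, Lemma 4 provides an $M$ such that, for large $n$,

$$P(\|\hat\eta\|\le R/\sqrt n)\le P(E_0)+\varepsilon .$$

For $1\le i<j\le N$, the event $E_i\cap E_j$ implies $|\zeta_i-\zeta_j|\le M$. Step 3 shows that this has probability tending to zero. Bonferroni's inequality and stationarity then give $\limsup P(E_0)\le1/N$. As $N$, $\varepsilon$ and $R$ are arbitrary, $\sqrt n\|\hat\eta\|\to\infty$ in probability.

*3. Two caps do not tie.* Use the coordinates $t=\sqrt n\,\eta$. In them $\mathcal C_j$ converges to the ball with centre $4Rje_1$ and radius $R$. So for large $n$, the first coordinate on $\mathcal C_j$ exceeds that on $\mathcal C_i$ by at least $R$.

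Fix $L$, and let $\Xi_n(t)$ be the contribution to $nP_n\rho_{v(t/\sqrt n)}$ of the points with $\|Y_l\|>L$. For the other points, the linearization in the proof of Theorem 1 applies with no moment condition. Their mean contribution does not depend on $t$, by isotropy. Up to a term free of $t$, they thus contribute $-2t'\chi_n+o_P(1)$, uniformly on bounded sets, where

$$\chi_n=n^{-1/2}\sum_{l\le n}(Y_{l1},\dots,Y_{ld})'\,Y_{lp}\,I\{|Y_{lp}|\le r,\ \|Y_l\|\le L\}.$$

Hence $\zeta_j-\zeta_i=\varphi_n(\chi_n)+o_P(1)$, with

$$\varphi_n(x)=\min_{t\in\mathcal C_j}\{\Xi_n(t)-2t'x\}-\min_{t\in\mathcal C_i}\{\Xi_n(t)-2t'x\}.$$

Whatever $\Xi_n$ is, $\varphi_n$ is Lipschitz with a constant free of $n$, and it decreases at rate at least $2R$ in $x_1$.

Condition on the indices and values of the points with $\|Y_l\|>L$. The conditional law of $\chi_n$ converges almost surely, in the bounded Lipschitz metric, to $N(0,\sigma_L^2I_d)$, where $\sigma_L^2=E[Y_1^2Y_p^2;|Y_p|\le r,\|Y\|\le L]$. For fixed $x_2,\dots,x_d$, the set of $x_1$ with $|\varphi_n(x)|\le M+2$ is an interval of length at most $(M+2)/R$. A Lipschitz cutoff therefore gives

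$$\limsup_nP(|\zeta_i-\zeta_j|\le M)\le\frac{M+2}{R\,\sigma_L\sqrt{2\pi}} .$$

Since $(M_2)$ fails, Lemma 1 shows that $\sigma_L\to\infty$ as $L\to\infty$. □

**Proof of Lemma 5:** The variable $T$ is $\|Y\|$ times an independent factor in $(0,1]$. By Karamata's theorem and the lemma of Breiman (1965), its tail is regularly varying with index $-\nu$. So $\ell$ is regularly varying with index $1-\nu$. It is also concave and unbounded.

Put $\kappa(y)=(r^2-y^2)_+$ and $\Delta(x)=\|\kappa(\cdot+x)-\kappa\|_2^2$. The projection of $Y$ on the plane of $v$ and $w$ has radius distributed as $T$ and an independent uniform angle. For $\tau\ge2r$ and $\phi\le\pi/3$, this gives

$$E\big[(\rho_v-\rho_w)^2\mid T=\tau\big]=\frac{\|\kappa_\tau(\cdot+\tau\phi)-\kappa_\tau\|_2^2}{\pi\tau},\qquad\kappa_\tau(y)=\kappa(\tau\sin(y/\tau))\,I\{|y|\le\pi\tau/2\}.$$

As $\tau\to\infty$, $\kappa_\tau\to\kappa$ in the Sobolev space $H^1(\mathbb R)$. Every $\varphi\in H^1$ satisfies $\|\varphi(\cdot+x)-\varphi\|_2\le2\min(x,1)\|\varphi\|_{H^1}$, whereas $\Delta(x)\ge c\min(x,1)^2$. So the conditional expectation is equivalent to $\Delta(\tau\phi)/(\pi\tau)$ as $\tau\to\infty$, uniformly in $\phi$. Bounded values of $T$ contribute $O(\phi^2)=o(\phi^2\ell(1/\phi))$ to both expressions. It remains to evaluate $(\phi/\pi)E\chi(T\phi)$, where $\chi(x)=\Delta(x)/x$.

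Take $r=1$; the general case follows by scaling. Direct integration gives

$$15\chi(x)=40x-20x^2+x^4\quad(x\le2),\qquad15\chi(x)=32/x\quad(x\ge2).$$

This function is $C^2$, with $\chi(0)=\chi'(\infty)=0$. Hence $\chi(y)=-\int_0^\infty\min(y,x)\chi''(x)\,dx$, and

$$E\chi(T\phi)=-\phi\int_0^\infty\ell(x/\phi)\,\chi''(x)\,dx .$$

By concavity $\ell(x/\phi)\le\max(1,x)\,\ell(1/\phi)$, and $\chi''(x)=O(x^{-3})$ at infinity. Dominated convergence yields

$$\frac{E\chi(T\phi)}{\phi\,\ell(1/\phi)}\to-\int_0^\infty x^{1-\nu}\chi''(x)\,dx=\frac{2^{5-\nu}}{15}\Big(\frac5{2-\nu}-\frac6{4-\nu}-\frac1{1+\nu}\Big)=\pi c_\nu .\qquad□$$

**Proof of Theorem 5:** For $\|t\|\le R$ put $\varphi_{n,t}=(\rho_{v(\delta_nt)}-\rho_{v(0)})/(\sqrt n\,\delta_n^2)$, so that $P\varphi_{n,t}=0$. We check the conditions of the central limit theorem for classes changing with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.22).

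- By (A.10), the envelopes are bounded in $L^2(P)$.
- They are at most $r^2/(\sqrt n\,\delta_n^2)=o(\sqrt n)$, which gives the Lindeberg condition.
- The angle between $v(\delta_nt)$ and $v(\delta_nt')$ is equivalent to $\delta_n\|t-t'\|$. Lemma 5 gives $P(\varphi_{n,t}-\varphi_{n,t'})^2\to c_\nu\|t-t'\|^{1+\nu}$, so the covariances converge.
- By Lemma 5 and the concavity of $\ell$, this quantity is at most $C\|t-t'\|$ for $\|t-t'\|\le1$ and large $n$.
- The entropy condition follows from the VC property.

Thus $\mathbb G_n\varphi_{n,\cdot}\to c_\nu^{1/2}\mathbb B_H$ in law, uniformly on compact sets.

By Lemma 4, $\hat\eta/\delta_n$ minimizes $\mathbb G_n\varphi_{n,t}+\psi(\delta_nt)/\delta_n^2$ up to $O_P(1/(n\delta_n^2))=o_P(1)$. It is tight by Theorem 4. Self-similarity and the Borel–Cantelli lemma give $\mathbb B_H(t)=o(\|t\|^2)$ almost surely as $\|t\|\to\infty$, so the limit process attains its minimum. Its increments have positive variance, so the minimizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives the convergence.

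The law of the minimizer is symmetric. It is not concentrated at zero, because the limit process takes negative values with positive probability. □

## References

[1] Anderson, T.W. (1955), "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities", *Proc. Amer. Math. Soc.*, 6, 170-176.

[2] Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987), *Regular Variation*, Cambridge University Press.

[3] Breiman, L. (1965), "On some limit theorems similar to the arc-sin law", *Theory Probab. Appl.*, 10, 323-331.

[4] Cevallos-Valdiviezo, H. and Van Aelst, S. (2019), "Fast computation of robust subspace estimators", *Comput. Statist. Data Anal.*, 134, 171-185.

[5] Croux, C., García-Escudero, L.A., Gordaliza, A., Ruwet, C. and San Martín, R. (2017), "Robust principal component analysis based on trimming around affine subspaces", *Statist. Sinica*, 27, 1437-1459. Theorem numbers refer to the preprint.

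[6] Croux, C. and Haesbroeck, G. (2000), "Principal component analysis based on robust estimators of the covariance or correlation matrix: influence functions and efficiencies", *Biometrika*, 87, 603-618.

[7] Cui, H., He, X. and Ng, K.W. (2003), "Asymptotic distributions of principal components based on robust dispersions", *Biometrika*, 90, 953-966.

[8] Gnedenko, B.V. and Kolmogorov, A.N. (1954), *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley.

[9] Groeneboom, P. (1989), "Brownian motion with a parabolic drift and Airy functions", *Probab. Theory Relat. Fields*, 81, 79-109.

[10] Kim, J. and Pollard, D. (1990), "Cube root asymptotics", *Ann. Statist.*, 18, 191-219.

[11] Kokoszka, P., Stoev, S. and Xiong, Q. (2019), "Principal components analysis of regularly varying functions", *Bernoulli*, 25, 3864-3882.

[12] Kotz, S. and Nadarajah, S. (2004), *Multivariate t Distributions and Their Applications*, Cambridge University Press.

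[13] Li, G. and Chen, Z. (1985), "Projection-pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo", *J. Amer. Statist. Assoc.*, 80, 759-766.

[14] Maronna, R. (2005), "Principal components and orthogonal regression based on robust scales", *Technometrics*, 47, 264-273.

[15] McKeague, I.W. and Sen, B. (2010), "Fractals with point impact in functional linear regression", *Ann. Statist.*, 38, 2559-2586.

[16] Rockafellar, R.T. and Uryasev, S. (2000), "Optimization of conditional value-at-risk", *J. Risk*, 2, 21-41.

[17] Tyler, D.E. (1987), "A distribution-free M-estimator of multivariate scatter", *Ann. Statist.*, 15, 234-251.

[18] van der Vaart, A.W. and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, Springer.

[19] Víšek, J.Á. (2006), "The least trimmed squares. Part III: Asymptotic normality", *Kybernetika*, 42, 203-224.

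[20] Zamar, R.H. (1992), "Bias robust estimation in orthogonal regression", *Ann. Statist.*, 20, 1875-1888.

[21] Zuo, Y. (2022), "Large sample behavior of the least trimmed squares estimator", arXiv:2210.06460.
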